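\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Ultimate Boundedness for Distributed Adaptive Consensus with Directed Graphs and Matched Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the robustness theorems of Li and Duan for a distributed adaptive consensus protocol. The agents are identical, linear and stabilizable, and the disturbances are bounded and matched. The graph either has a directed spanning tree rooted at a leader or is strongly connected. The quadratic gain error in the usual Lyapunov function is replaced by the reciprocal of the gain. One differential inequality then yields, for both classes of graphs, uniform ultimate boundedness of the consensus error and the gains, and exponential decay of the error bound until the original residual set is reached. It also gives an ultimate error bound that stays bounded as the leakage tends to zero. An example shows that the convergence statement cannot be read to mean that the distance to the residual set tends to zero.
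\end{abstract}

\section{Introduction}

A group of agents reaches consensus when their states agree asymptotically, although each agent observes only its neighbors. For linear agents, a static protocol achieves this if its coupling gain exceeds a threshold determined by the spectrum of the Laplacian matrix \cite{unified}. No single agent knows that threshold. Adaptive gains were therefore introduced, first for undirected graphs \cite{undirected} and then for directed graphs \cite{LWDR,mei}.

Persistent disturbances can make such gains drift to infinity. Li and Duan \cite{LD} added a leakage term, the $\sigma$ modification \cite{IS}, to the protocol of \cite{LWDR}. Their main theorem states that the consensus error and the gains are then uniformly ultimately bounded, and it gives an explicit residual set for the error. Their Lyapunov function, taken from \cite{LWDR}, is an integral term plus the squared distances of the gains from a large constant. Lv, Li, Duan and Feng \cite{lv} obtained a simpler Lyapunov function by changing the protocol, and their robustness result uses a stronger design condition. Their analysis retains the squared gain errors, as does the recent stochastic analysis in \cite{hou}. We know of no earlier simplification for the protocol and the residual set of \cite{LD}.

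In this paper, we keep the protocol, the hypotheses and the constants of \cite{LD}, and we remove the squared gain errors from the proof. The derivative of the integral term leaves one unfavorable term for each gain $c_i$. A scalar inequality shows that it is cancelled by the derivative of a multiple of $1/c_i$. Since $1/c_i$ is bounded, the error is estimated without any upper bound on the gains, and the gains are then bounded as outputs of stable filters. The same computation serves both classes of graphs.

One point in the statement of \cite{LD} needs care. The error is said there to converge exponentially to the residual set. What is established is that a Lyapunov function dominating the squared error decays exponentially whenever the error is outside that set. We prove this with the same set and the same rate. The stronger reading, that the distance to the set tends to zero, is false in general, as we show by an example.

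Several ingredients are not new. The integral term is due to \cite{LWDR}, and the two graph inequalities, which we reprove, are due to \cite{LWDR,mei}. An estimate by a single power of the total gain appears in \cite{hou} for another protocol. Reciprocals of nondecreasing gains are used in \cite{SSN} in a different role, as weights in a quadratic form. That a state-dependent gain can ensure boundedness without help from adaptation is the idea of nonlinear damping \cite{KKK}.

Section II contains three elementary lemmas. Sections III and IV treat leader-follower graphs and strongly connected graphs. Section V gives the example, on which the proofs do not depend, and Section VI concludes.

\section{Mathematical Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\sigma_{\max}$ for the largest singular value, $\otimes$ for the Kronecker product and $\mathbf 1$ for the vector of ones. The directed graph $\mathcal G$ has vertices $1,\dots,N$, where $N\ge2$, and no loops. If there is an edge from $j$ to $i$, then $j$ is a neighbor of $i$ and $a_{ij}>0$; otherwise $a_{ij}=0$. The Laplacian matrix is defined by $(\mathcal Lv)_i=\sum_ja_{ij}(v_i-v_j)$. Deleting its first row and column gives the matrix $\mathcal L_1$.

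\begin{lemma}\label{leader}
Suppose that vertex $1$ has a directed path to every other vertex. Then $\mathcal L_1$ is invertible, the vector $[q_2,\dots,q_N]^T=(\mathcal L_1^T)^{-1}\mathbf 1$ has positive entries, and $G=\mathrm{diag}(q_2,\dots,q_N)$ makes $G\mathcal L_1+\mathcal L_1^TG$ positive definite.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal L_1v\ge0$ entrywise and put $v_1=0$, so that $\sum_ja_{ij}(v_i-v_j)\ge0$ for $i\ge2$. If $\min_jv_j$ is attained at some $i\ge2$, it is attained at every neighbor of $i$. Following a path backwards, it is attained at vertex $1$, so $v\ge0$. Hence $\mathcal L_1$ has trivial kernel and an entrywise nonnegative inverse. The column sums $q_i$ of this inverse are therefore positive. The symmetric matrix $G\mathcal L_1+\mathcal L_1^TG$ has nonpositive off-diagonal entries and row sums $q_ia_{i1}+1>0$. It is positive definite by Gershgorin's theorem.
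\end{IEEEproof}

If $\mathcal G$ is strongly connected, the Perron--Frobenius theorem gives a vector $r$ with positive entries and $r^T\mathcal L=0$. Let $R=\mathrm{diag}(r_1,\dots,r_N)$. The matrix $\widehat{\mathcal L}=R\mathcal L+\mathcal L^TR$ has zero row sums, so it is the Laplacian of the connected undirected graph with weights $r_ia_{ij}+r_ja_{ji}$. Let $\lambda_2(\widehat{\mathcal L})>0$ be its second smallest eigenvalue.

\begin{lemma}\label{strong}
If $\mathcal G$ is strongly connected and $\min_iv_i\le0\le\max_iv_i$, then $v^T\widehat{\mathcal L}v\ge\lambda_2(\widehat{\mathcal L})\|v\|^2/N$.
\end{lemma}

\begin{IEEEproof}
Changing the sign of $v$ if necessary, assume $\mathbf 1^Tv\ge0$. Dropping a nonpositive entry and using the Cauchy--Schwarz inequality gives $(\mathbf 1^Tv)^2\le(N-1)\|v\|^2$. Insert this in $v^T\widehat{\mathcal L}v\ge\lambda_2(\widehat{\mathcal L})[\|v\|^2-(\mathbf 1^Tv)^2/N]$.
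\end{IEEEproof}

\begin{lemma}\label{scalar}
Let $m>0$ and $\alpha=72m^2+2m^3$. Then
\begin{equation}\label{amgm}
mg^{4/3}-\frac{23}{24}g^2\le\frac{(\alpha-1)^2}{12g^2}\qquad\text{for all }g\ge1.
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $m\le23/24$, the left side is nonpositive. Otherwise $\alpha-1\ge m^3$. Since $(23/20)^5>2$, the weighted arithmetic-geometric mean inequality gives
\[
\frac{23}{24}g^2+\frac{m^6}{12g^2}
=\frac56\cdot\frac{23g^2}{20}+\frac16\cdot\frac{m^6}{2g^2}
\ge\Big[\frac12\Big(\frac{23}{20}\Big)^5m^6g^8\Big]^{1/6}\ge mg^{4/3}.
\]
\end{IEEEproof}

The particular numbers in Lemma \ref{scalar} serve only to reproduce the constants of \cite{LD}.

\section{Robustness of the Adaptive Protocol for Leader-Follower Graphs}

\subsection{Problem Formulation and Motivation}

The agents obey
\begin{equation}\label{agents}
\dot x_i=Ax_i+B(u_i+\omega_i),\qquad i=1,\dots,N,
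\end{equation}
with states $x_i\in\mathbf R^n$, inputs $u_i\in\mathbf R^p$ and disturbances $\omega_i\in\mathbf R^p$. Throughout, $Q>0$ is a solution of
\begin{equation}\label{are}
A^TQ+QA+I-QBB^TQ=0.
\end{equation}
Such a solution exists when $(A,B)$ is stabilizable.

{\it Assumption 1:} Each $\omega_i$ is measurable in $t$, and $\|\omega_i(t)\|\le\upsilon_i$ for a constant $\upsilon_i\ge0$.

{\it Assumption 2:} Agent $1$, the leader, has no neighbors, has input $u_1=0$, and is the root of a directed spanning tree of $\mathcal G$.

Solutions are absolutely continuous, and differential relations hold almost everywhere. In this section the index $i$ runs over $2,\dots,N$. Put
\[
\xi_i=\sum_{j=1}^Na_{ij}(x_i-x_j),\qquad s_i=\xi_i^TQ\xi_i,\qquad y_i=B^TQ\xi_i .
\]
In this notation, the protocol of \cite{LD} is
\begin{equation}\label{protocol}
u_i=-g_iy_i,\qquad g_i=c_i(1+s_i)^3,\qquad
\dot c_i=-\varphi_i(c_i-1)+\|y_i\|^2,
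\end{equation}
where $\varphi_i>0$ and $c_i(0)\ge1$. The function $e^{\varphi_it}(c_i-1)$ is nondecreasing, so $1\le c_i\le g_i$ at all times.

Let $w_i=\omega_i-\omega_1$, and let $\xi$, $u$, $w$ be the stacked vectors. The consensus error $\xi$ satisfies
\begin{equation}\label{error}
\dot\xi=(I\otimes A)\xi+(\mathcal L_1\otimes B)(u+w).
\end{equation}
Take $q_i$ and $G$ from Lemma \ref{leader}, and set
\[
\lambda=\lambda_{\min}(G\mathcal L_1+\mathcal L_1^TG)>0,\qquad
b^2=\sigma_{\max}^2(G\mathcal L_1)\sum_i(\upsilon_i+\upsilon_1)^2,\quad b\ge0.
\]
The graph and the disturbances will enter the proof only through
\begin{equation}\label{coercive}
2u^T(G\mathcal L_1\otimes I)(u+w)\ge\lambda\|u\|^2-2b\|u\|\ge\frac{23}{24}\lambda\|u\|^2-\frac{24b^2}{\lambda}.
\end{equation}
Define
\begin{equation}\label{constants}
\begin{gathered}
\tau=\frac1{\lambda_{\max}(Q)},\qquad\delta=\min_i\varphi_i,\qquad
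\mu=\lambda_{\min}(Q)\min_iq_i,\qquad m=\frac{\max_iq_i}{\lambda},\\
\alpha=72m^2+2m^3,\qquad\kappa=\frac{\lambda(\alpha-1)^2}{12},\qquad
\Pi=\frac\kappa2\sum_i\varphi_i+\frac{12b^2}{\lambda}.
\end{gathered}
\end{equation}
Here $\tau$, $\delta$, $\alpha$ and $\Pi$ are exactly the constants of \cite[Theorem 1]{LD}.

By \eqref{coercive}, agent $i$ supplies damping of order $g_i^2\|y_i\|^2$, which is sufficient when its gain is large. A correction is needed only while the gain is small, so a bounded decreasing function of $c_i$ should be enough. This leads us to
\begin{equation}\label{lyap}
V=W+H,\qquad W=\sum_iq_ic_iF(s_i),\qquad H=\sum_i\frac{\kappa}{c_i},\qquad F(s)=\int_0^s(1+\theta)^3d\theta .
\end{equation}

\subsection{Ultimate Boundedness and the Residual Set}

\begin{theorem}\label{main}
Under Assumptions 1 and 2, every solution of \eqref{agents} and \eqref{protocol} exists for all $t\ge0$, and the following statements hold.

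(i) The error $\xi$ and the gains $c_i$ are uniformly ultimately bounded. Moreover,
\begin{equation}\label{uub}
\mu\|\xi(t)\|^2\le V(0)e^{-\tau t}+\frac{2\Pi}{\tau}+(N-1)\kappa .
\end{equation}

(ii) If $\delta<\tau$, then $\xi$ is driven exponentially to the residual set
\[
\mathcal D_1=\Big\{\xi:\ \|\xi\|^2\le\frac{2\Pi}{(\tau-\delta)\mu}\Big\},
\]
in the sense that $\mu\|\xi(t)\|^2\le V(t)\le V(t_0)e^{-\delta(t-t_0)}$ whenever $\xi$ lies outside $\mathcal D_1$ throughout $(t_0,t)$. In particular, if $\Pi>0$, then $\xi$ reaches $\mathcal D_1$ in finite time from any instant $t_0$.

(iii) $\displaystyle\limsup_{T\to\infty}\frac1T\int_0^T\|\xi\|^2dt\le\frac{2\Pi}{\tau\mu}$.
\end{theorem}

\begin{IEEEproof}
Since $s\le F(s)\le s(1+s)^3$ and $c_i\ge1$, we have
\begin{equation}\label{easy}
\mu\|\xi\|^2\le W\le\sum_iq_ig_is_i,\qquad g_i+F(s_i)\le g_i(1+s_i)\le g_i^{4/3}.
\end{equation}
By \eqref{are}, \eqref{error} and $\|\xi_i\|^2\ge\tau s_i$,
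\[
\dot s_i\le-\tau s_i+\|y_i\|^2+2y_i^T\sum_j(\mathcal L_1)_{ij}(u_j+w_j).
\]
Insert this, together with $\dot c_i\le\|y_i\|^2$ and $g_iy_i=-u_i$, in $\dot W=\sum_iq_i[g_i\dot s_i+\dot c_iF(s_i)]$. Using \eqref{easy}, \eqref{coercive} and \eqref{amgm} in turn, and $c_i\le g_i$ in the last line, we get
\begin{equation}\label{dW}
\begin{aligned}
\dot W&\le-\tau W+\sum_iq_ig_i^{4/3}\|y_i\|^2-2u^T(G\mathcal L_1\otimes I)(u+w)\\
&\le-\tau W+\lambda\sum_i\Big(mg_i^{4/3}-\frac{23}{24}g_i^2\Big)\|y_i\|^2+\frac{24b^2}{\lambda}\\
&\le-\tau W+\kappa\sum_i\frac{\|y_i\|^2}{c_i^2}+\frac{24b^2}{\lambda}.
\end{aligned}
\end{equation}
Since $(c_i-1)/c_i^2\le1-1/c_i$, we also have
\begin{equation}\label{dH}
\dot H=\kappa\sum_i\frac{\varphi_i(c_i-1)-\|y_i\|^2}{c_i^2}
\le-\delta H-\kappa\sum_i\frac{\|y_i\|^2}{c_i^2}+\kappa\sum_i\varphi_i .
\end{equation}
Adding \eqref{dW} and \eqref{dH} gives
\begin{equation}\label{key}
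\dot V\le-\tau W-\delta H+2\Pi .
\end{equation}

(i) As $0\le H\le(N-1)\kappa$, \eqref{key} gives $\dot V\le-\tau V+\tau(N-1)\kappa+2\Pi$, which integrates to \eqref{uub}. By \eqref{protocol}, $c_i-1$ is the state of a stable first-order linear filter with input $\|y_i\|^2$. By \eqref{uub}, this input is at most a fixed constant plus a fixed multiple of $V(0)e^{-\tau t}$. Thus $\xi$ and the $c_i$ are bounded, with ultimate bounds independent of the initial state. The estimates are uniform, because they do not depend on the initial time or the particular disturbance, and $V(0)$ is bounded on bounded sets of initial states. The inputs in \eqref{agents} are bounded as well, so no solution escapes in finite time.

(ii) For $\delta<\tau$, \eqref{key} and \eqref{easy} give
\begin{equation}\label{same}
\dot V\le-\delta V-(\tau-\delta)\mu\|\xi\|^2+2\Pi .
\end{equation}
Hence $\dot V\le-\delta V$ outside $\mathcal D_1$, and the claim follows by integration.

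(iii) Integrating \eqref{key} gives $\tau\mu\int_0^T\|\xi\|^2dt\le V(0)+2\Pi T$.
\end{IEEEproof}

\begin{remark}\label{meaning}
Parts (i) and (ii) recover \cite[Theorem 1]{LD}. The proof given there ends with an inequality that is exactly \eqref{same}, with twice its Lyapunov function in place of $V$. The convergence claim is drawn from the resulting decay outside $\mathcal D_1$. Inequality \eqref{same} also implies $\mu\|\xi(t)\|^2\le V(0)e^{-\delta t}+2\Pi/\delta$, so the distance from $\xi$ to $\mathcal D_1$ tends to zero exponentially when $\tau/2\le\delta<\tau$. For small $\delta$ this can fail; see Section V. Note that, for fixed $b>0$, the bound $2\Pi/\delta$ diverges as the $\varphi_i$ tend to zero, whereas \eqref{uub} stays bounded and keeps the rate $\tau$.
\end{remark}

\begin{remark}
The proof in \cite{LD} uses a multiple of $\sum_i(c_i-\alpha)^2$ in place of $H$. Its derivative creates two further terms to be absorbed, a positive multiple of $c_i\|y_i\|^2$ and an indefinite leakage term. That proof splits $\alpha$ in two and makes four separate Young-type estimates: for the integral term, the leakage, the disturbance and the Riccati term. It then invokes a general ultimate boundedness theorem and estimates again to obtain $\mathcal D_1$. Here the leakage is handled in \eqref{dH} by $c_i\ge1$ alone, and the integral and Riccati terms merge in \eqref{easy}. One completed square and Lemma \ref{scalar} remain, and every conclusion is read off from \eqref{key}.
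\end{remark}

\section{Robustness of the Adaptive Protocol for Strongly Connected Graphs}

Now let $\mathcal G$ be strongly connected and let all $N$ agents use \eqref{protocol}. The index $i$ runs over $1,\dots,N$, and the consensus error is $\xi=(\mathcal L\otimes I)x$. We keep the definitions \eqref{constants} and \eqref{lyap}, with
\[
q_i=r_i,\qquad\lambda=\frac{\lambda_2(\widehat{\mathcal L})}{N},\qquad b^2=\sigma_{\max}^2(R\mathcal L)\sum_i\upsilon_i^2 .
\]
In \cite[Theorem 2]{LD}, the quantities $\xi,c_i,\delta,\alpha,\Pi,\mathcal D_1$ are then called $\zeta,d_i,\varepsilon,\beta,\Xi,\mathcal D_2$.

\begin{theorem}\label{second}
Suppose that $\mathcal G$ is strongly connected and Assumption 1 holds. With the constants above, all conclusions of Theorem \ref{main} hold, with $N$ in place of $N-1$ in \eqref{uub}.
\end{theorem}

\begin{IEEEproof}
Equation \eqref{error} holds with $\mathcal L$ in place of $\mathcal L_1$ and $w_i=\omega_i$. Since $r^T\mathcal L=0$,
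\[
\sum_i\frac{r_i}{g_i}u_i=-B^TQ\sum_ir_i\xi_i=0 .
\]
For each $k$, the $k$-th coordinates of $u_1,\dots,u_N$ are therefore neither all positive nor all negative. Applying Lemma \ref{strong} for each $k$ and summing gives $2u^T(R\mathcal L\otimes I)u\ge\lambda\|u\|^2$. Hence \eqref{coercive} holds with $R\mathcal L$ in place of $G\mathcal L_1$, and the proof of Theorem \ref{main} applies unchanged.
\end{IEEEproof}

The disturbance-free results \cite[Lemma 6 and Corollary 1]{LD}, the first of which comes from \cite{LWDR}, follow from the same inequality.

\begin{corollary}
Suppose that Assumption 2 holds or that $\mathcal G$ is strongly connected. If all $\omega_i$ vanish and \eqref{protocol} is used with all $\varphi_i=0$, then $\xi(t)\to0$ and every $c_i$ has a finite limit.
\end{corollary}

\begin{IEEEproof}
The derivation of \eqref{key} needs only $\varphi_i\ge0$, and now gives $\dot V\le-\tau\mu\|\xi\|^2$. Thus $\xi$ is bounded and square integrable, and $c_i(t)=c_i(0)+\int_0^t\|y_i\|^2$ converges. By \eqref{error}, $\dot\xi$ is bounded. A square integrable function with bounded derivative tends to zero.
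\end{IEEEproof}

\begin{remark}
In \cite[Theorem 2]{LD}, the symbols $\psi_i$ and $\alpha$ stand for $\varphi_i$ and $\beta$. Also, the first summand of $\beta$ is printed with the denominator $\lambda_2(\widehat{\mathcal L})$, where \eqref{constants} gives its square. Theorem \ref{second} holds with the printed constant too, because \eqref{amgm} is valid for every $\alpha\ge2m^3$. Indeed, the proof of Lemma \ref{scalar} still covers $m\le23/24$ and $m\ge1$. Between these values, $(\alpha-1)^2\ge1/2$ and $\frac{23}{24}g^2+\frac1{24}g^{-2}\ge g^{11/6}\ge mg^{4/3}$.
\end{remark}

\section{An Example}

This section shows that the error can leave the residual set infinitely often, by a margin that does not shrink. The mechanism is the bursting known in adaptive control \cite{HC,tsakalis}.

Take $N=3$, $a_{21}=a_{23}=a_{32}=1$, and no other edges. Let $n=p=1$, $A=12$ and $B=5$, so that $Q=\tau=1$. Let $\varphi_2=\varphi_3=\varphi$ and $\omega_1=0$. Assumption 2 holds, and
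\[
\dot\xi=12\xi+5\mathcal L_1(u+w),\qquad
\mathcal L_1=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad
u_i=-5g_i\xi_i,\qquad\dot c_i=-\varphi(c_i-1)+25\xi_i^2 .
\]

\begin{proposition}
For this network there is a constant $C>0$ with the following property. For every $\varphi\in(0,10^{-3}]$ and every initial state with $c_i(0)\ge1$, there are piecewise continuous disturbances with $|\omega_2|,|\omega_3|\le C\sqrt\varphi$ such that $\limsup_{t\to\infty}\|\xi(t)\|\ge1/60$.
\end{proposition}

\begin{IEEEproof}
All constants in $O(\cdot)$ are absolute. Starting from an arbitrary state, we run three phases.

First, set $w=0$. If this choice were kept forever, the upper limit of the time average of $\|\xi\|^2$ would be $O(\varphi)$, by Theorem \ref{main}(iii) with all $\upsilon_i=0$. Since $\varphi\int_0^T(c_i-1)\,dt\le c_i(0)+25\int_0^T\xi_i^2\,dt$, that of $c_i$ would be $O(1)$. Hence there is a time at which $\|\xi\|^2/\varphi+c_2+c_3=O(1)$. End the phase at such a time.

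Second, move $\xi$ at constant velocity to $\varphi\mathbf 1$ in one unit of time, and hold it there. Along this path $\xi$ and $\dot\xi$ are $O(\sqrt\varphi)$. Thus $\dot c_i\le\varphi(O(1)-c_i)$, so the gains remain $O(1)$. The path is realized by the disturbance
\[
w=\tfrac15\mathcal L_1^{-1}(\dot\xi-12\xi)-u=O(\sqrt\varphi).
\]
While $\xi$ is held, $c_i\to1+25\varphi<1.05$. Stop holding once $c_2,c_3\le1.05$.

Third, set $w=0$ again. Along the solution, $\xi$ satisfies a time-varying linear system with nonnegative off-diagonal coefficients, so its entries stay nonnegative. The quantity $z=3\xi_2+5\xi_3$ starts at $8\varphi\in(0,0.1)$ and satisfies
\[
\dot z=(36-25g_2)\xi_2+(60-50g_3)\xi_3 .
\]
Initially $g_2,g_3<1.1$. As long as $z\le0.1$ and $g_2,g_3\le1.1$, we have $\dot z\ge z$ and $\dot c_i\le25\xi_i^2\le3z^2\le3z\dot z$. It follows that
\[
c_i\le1.05+\tfrac32z^2\le1.065,\qquad g_i\le1.065\,(1+1/900)^3<1.07 .
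\]
So the bound on $g_i$ cannot be the first to fail, and $z$ reaches $0.1$ in finite time. At that time $\|\xi\|\ge0.1/\sqrt{34}>1/60$.

Repeat the three phases indefinitely. Each cycle lasts at least one unit of time, so this defines the disturbances on $[0,\infty)$.
\end{IEEEproof}

With $\upsilon_1=\upsilon_2=\upsilon_3=C\sqrt\varphi$, all hypotheses of Theorem \ref{main}(ii) hold and $\mathcal D_1$ has radius $O(\sqrt\varphi)$. For small $\varphi$, the distance from $\xi(t)$ to $\mathcal D_1$ therefore does not tend to zero. For the same reason, the term $(N-1)\kappa$ cannot be deleted from \eqref{uub}.

\section{Conclusion}

Replacing the squared gain errors by reciprocal gains reduces both robustness theorems of \cite{LD} to the single inequality \eqref{key}, with the original hypotheses and constants. The error bound decays exponentially until the residual set is reached, and the squared radius of that set bounds the long-run mean square of the error. The error need not stay near the set, but it obeys \eqref{uub} at all times. It would be of interest to see whether the same replacement shortens the analysis of adaptive output feedback protocols.

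\end{document}
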